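# Nesterov's Accelerated Gradient Method without a Shared Clock: A Random Walk Threshold for Acceleration

Claude

*Autonomous unpublished manuscript*

*Abstract*— We determine when Nesterov's accelerated gradient method remains accelerated if, at each time step, each agent computes and communicates with probability $p<1$ and otherwise leaves its variables, including its momentum, untouched. For diagonally dominant quadratic programs with condition number $\kappa$, the answer depends on a number $g$ that counts the visits of a random walk on the network to its starting point. If $g<\big(\frac{3-p}{1-p}\big)^2$, then the mean-square error decays in $O(\sqrt\kappa)$ steps. This threshold is sharp: on lattices above it, the best tuning needs $\Theta(\kappa)$ steps. In particular, acceleration survives for every $p$ on three-dimensional grids and for no $p$ on planar ones, while the heavy ball method loses it in every dimension. We then give a clock-free momentum algorithm with decay time $O(\kappa^{2/3}/p)$ on every network, for non-quadratic objectives with box constraints. Finally, we prove that the exponent $2/3$ is optimal among fixed linear update laws that use one partial derivative per computation, whatever their memory.

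## I. INTRODUCTION

When a large convex program is divided among many agents, keeping those agents in step can cost more than their computations. Totally asynchronous algorithms [1] avoid this cost. An agent applies a fixed update law whenever it can, without knowing how much time has passed or how often its neighbors have computed.

Momentum has been brought to this setting through the heavy ball method (HB) [2], Nesterov's accelerated gradient method (NAG) [3], and a generalized momentum method [4]. The contraction factors proved in [3], [4] hold for all schedules, and they are no better than that of gradient descent. The evidence for a speed-up comes from simulations in which agents act at random with probability $p$. Pond, Sebok, Bell, and Hale [3] observe that the lead of NAG over HB widens as $p$ decreases. The two methods have the same order of complexity on quadratics when $p=1$, so this raises the question of whether either is still accelerated when $p<1$.

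Existing theory does not answer it. Accelerated coordinate methods [6], [7], [8] move every coordinate at every iteration, or emulate this with a global iteration counter. Continuized acceleration [9] uses a common clock, and a synchronizer [10] makes agents wait. Analyses of momentum with sampled gradients, such as [11], apply the momentum step to the whole vector. Momentum that advances only when its owner is active appears in gossip algorithms [12], [13] and in asynchronous Richardson iteration [5], where the synchronously optimal tuning is seen to fail as asynchrony grows. We know of no $o(\kappa)$ mean-square bound for these methods. For a fixed delay of the entire gradient, [14] shows that NAG has complexity $\Theta(\kappa^{2/3})$ at delay one and that generalized momentum restores $\sqrt\kappa$. The exponent $2/3$ below has a different cause, and additional memory does not remove it.

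In this paper, we show that the acceleration of NAG is decided by the geometry of the network, and we find the exact threshold. We also find the best exponent of $\kappa$ that can be guaranteed on all networks. Our lower bounds use the mean-square loop gain idea from networked control [15] and stochastic momentum analysis [16]. A different dependence on lattice dimension is known for formations subject to additive noise [17].

Section II states the problems, and Section III establishes the threshold. Section IV gives the algorithm for arbitrary networks, and Section V gives the matching lower bound. Section VI treats lattices, and Section VII concludes.

## II. PRELIMINARIES AND PROBLEM STATEMENTS

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal X}$ for projection onto $\mathcal X$, $\nabla_i f=\partial f/\partial x_i$, and $\preceq$ for the semidefinite order. Agent $i\in\mathcal V=\{1,\dots,n\}$ owns the scalar $x_i$. Its essential neighbors $\mathcal V^i$ are the other agents whose variables appear in $\nabla_i f$. Throughout, $q=1-p$.

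### B. Nesterov's Method on a Random Schedule

The agents minimize $f$ over $\mathcal X$ under the following assumptions.

**Assumption 1.** *We have $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, where each $\mathcal X_i$ is a nonempty closed interval, possibly unbounded.*

**Assumption 2.** *The function $f$ is twice continuously differentiable. For some $0<\mu\le L$, its Hessian satisfies $\mu+\sum_{j\ne i}|H_{ij}(x)|\le H_{ii}(x)\le L$ for all $i\in\mathcal V$ and $x\in\mathcal X$.*

These are the assumptions of [3] without compactness. They give $\mu I\preceq H(x)\preceq(2L-\mu)I$ and a unique minimizer $x^\star$. We set $\kappa=L/\mu$.

**Assumption 3.** *At each time $k\in\mathbb N$, each agent is active with probability $p\in(0,1)$, independently across agents and times. An active agent computes once, and its new values reach its essential neighbors by time $k+1$. An inactive agent changes nothing.*

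The gaps between an agent's computations are then almost surely unbounded. Under NAG, an active agent applies the single-step law of [3]. Without constraints, it is

$$x_i\leftarrow x_i+\lambda(x_i-y_i)-\gamma\nabla_i f\big(x+\lambda(x-y)\big),\qquad y_i\leftarrow x_i, \tag{1}$$

where $\gamma>0$, $\lambda\in[0,1]$, and both right-hand sides use the old values. HB is the same law with the gradient evaluated at $x$.

Let $\varrho$ be the supremum over initial states of

$$\limsup_{k\to\infty}\Big(\mathbb E\big[\|x(k)-x^\star\|^2+\|y(k)-x^\star\|^2\big]\Big)^{1/k}.$$

The *decay time* is $T=1/(1-\varrho)$, with $T=\infty$ if $\varrho\ge1$. Gradient descent ($\lambda=0$, $\gamma=1/L$) multiplies $\mathbb E\|x-x^\star\|^2$ by at most $1-p/\kappa$ at each step, so it has $T\le\kappa/p$.

**Remark 1.** *Assumption 3 is the version of the random schedules in [3] in which an agent's computation and communication times coincide. We make no claim about independently lost messages, adversarial schedules, or the double-step law that [3] uses to obtain a contraction.*

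### C. Problem Statements

**Problem 1.** *Determine the networks and probabilities $p$ for which NAG or HB can be tuned to have decay time $O(\sqrt\kappa)$ on quadratic programs.*

**Problem 2.** *Find a fixed update law, using no clocks or counters, whose decay time is $o(\kappa)$ on all problems satisfying Assumptions 1–3.*

**Problem 3.** *Bound from below the number of computations and communications that such a law requires.*

## III. A THRESHOLD FOR ACCELERATION

This section addresses Problem 1. Here $\mathcal X=\mathbb R^n$ and $f$ is quadratic with Hessian $H$. Define

$$g=L\max_{i\in\mathcal V}(H^{-1})_{ii}=\max_{i\in\mathcal V}\sum_{l\ge0}(W^l)_{ii},\qquad W=I-H/L .$$

We always have $g\ge1$. If the off-diagonal entries of $H$ are nonpositive, then $W$ is the transition matrix of a killed random walk between essential neighbors. In that case $g$ is the largest expected number of visits of the walk to its starting agent.

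### A. Below the Threshold

**Theorem 1.** *Let Assumptions 2 and 3 hold, and suppose that*

$$\nu:=3-p-(1-p)\sqrt g>0 .$$

*Choose $0<\gamma L\le\nu^2/(400\sqrt g)$ and $\lambda=1-\gamma L/\sqrt\kappa$. Then NAG has $T\le6\sqrt\kappa/(p\gamma L)$. If $y(0)=x(0)$, then for all $k\in\mathbb N$,*

$$\mathbb E\|x(k)-x^\star\|^2\le9\sqrt g\,\Big(1-\frac{p\gamma L}{6\sqrt\kappa}\Big)^k\|x(0)-x^\star\|^2 .$$

*Proof.* See Appendix A. □

**Remark 2.** *We have $\nu\ge3-\sqrt g$. On problems with $g\le g_0<9$, the parameters can therefore be chosen without knowing $p$ or $n$. Each agent then needs $O(\sqrt\kappa\log(1/\epsilon))$ computations on average to reduce the error by a factor $\epsilon$.*

### B. Above the Threshold

Call $H$ *homogeneous* if every power of $H$ has a constant diagonal, $H_{ii}=L$, and the least eigenvalue of $H$ is $\mu$. The first condition holds whenever the symmetries of $H$ act transitively on the agents. Let $\langle\cdot\rangle$ denote the average over the eigenvalues $h$ of $H/L$, and define

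$$\Lambda(\delta)=\Big\langle\frac h{h+\delta}\Big\rangle+\sqrt{\Big\langle\frac1{h+\delta}\Big\rangle\Big\langle\frac{h^2}{h+\delta}\Big\rangle},\qquad \sigma^2=\langle(h-1)^2\rangle=\sum_{j\ne i}\frac{H_{ij}^2}{L^2}.$$

The function $\Lambda$ is decreasing and $\Lambda(0)=1+\sqrt g$. The hypothesis of Theorem 1 is thus $\Lambda(0)<1+\frac{3-p}{1-p}$.

**Theorem 2.** *Let Assumptions 2 and 3 hold, and let $H$ be homogeneous. For all $\gamma>0$ and $\lambda\in[0,1]$:*

1) *NAG and HB have $T\ge\frac14\sqrt{\kappa/p}$.*
2) *If $\Lambda(\delta)>1+\frac{3-p}{1-p}$ for some $\delta\in(0,1]$, then NAG has $T\ge q\delta\kappa/16$.*
3) *HB has $T\ge q^3\sigma^2\kappa/2304$.*

*Proof.* See Appendix B. □

Informally, random timing turns the velocity of the slow modes into gradient noise, and part of that noise returns to the slow modes. The number $g$ measures how much returns. Extrapolation gives NAG a fixed margin against this feedback, while HB has none.

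## IV. CONVERGENCE RATE ON ARBITRARY NETWORKS

This section solves Problem 2. NAG does not solve it, as is shown by

$$f(x)=\tfrac L2(x_1^2+x_2^2)-(L-\mu)x_1x_2-\mu(x_1+x_2),\qquad x^\star=(1,1). \tag{2}$$

Here $\Lambda(\delta)\ge\frac12(\delta+1/\kappa)^{-1/2}$ for $\delta\le1$. Theorem 2 with $\delta=q^2/128$ gives $T\ge q^3\kappa/2048$ whenever $\kappa\ge1/\delta$.

The remedy is to measure momentum against a slowly moving average. We take $\kappa\ge8$, which can be arranged by decreasing $\mu$, and set

$$\gamma=\frac1{2L},\qquad\omega=\kappa^{-1/3},\qquad\theta=1-\omega,\qquad b=\frac\omega{16}.$$

**Algorithm 1** Clock-Free Momentum

**Input:** $x(0)=y(0)\in\mathcal X$. Whenever agent $i$ is active at time $k$:

1. Set $x_i(k+1)=\Pi_{\mathcal X_i}\big[x_i(k)-\gamma\nabla_if(x(k))+b\theta\,(x_i(k)-y_i(k))\big]$.
2. Set $y_i(k+1)=y_i(k)+(b/\theta)(x_i(k)-y_i(k))$.
3. Send $x_i(k+1)$ to each $j\in\mathcal V^i$.

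Without constraints, this is a reparameterization of the single-step generalized momentum law of [4], also known as quasi-hyperbolic momentum [18]. The tuning and the guarantee are new. The proof uses a Moreau envelope as a Lyapunov function, a device familiar from [19].

**Theorem 3.** *Let Assumptions 1–3 hold. For all $k\in\mathbb N$, Algorithm 1 satisfies*

$$\mathbb E\|x(k)-x^\star\|^2\le\kappa^{2/3}\Big(1-\frac{p}{768\,\kappa^{2/3}}\Big)^k\|x(0)-x^\star\|^2 .$$

*Proof.* Translate so that $x^\star=0$. Put $F=\gamma(f-f(0))$, which is $(\omega^3/2)$-strongly convex on $\mathcal X$. Define

$$Q(x,y,w)=F(w)+b\|x-w\|^2+b\|w-\theta y\|^2,\qquad V(x,y)=\min_{w\in\mathcal X}Q(x,y,w).$$

Fix the current state $(x,y)$ and let $w$ attain the minimum. Let $(\hat x,\hat y)$ be the next state if all agents are active. With $w$ fixed, $Q$ is a constant plus a sum over agents. Hence the actual next state satisfies

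$$\mathbb E\,V(x^+,y^+)\le(1-p)V(x,y)+p\,Q(\hat x,\hat y,w). \tag{3}$$

Set $e=x-w$, $r=w-\theta y$, $s=e-r$, $d=x-y$, and $\Delta=\hat x-x$. These vectors satisfy

$$(1+\theta)e=\theta d+s+\omega w,\qquad(1+\theta)r=\theta d-\theta s+\omega w. \tag{4}$$

The optimality of $w$ gives

$$(\nabla F(w)-2bs)^T(w'-w)\ge0\quad\text{for all }w'\in\mathcal X. \tag{5}$$

The projection gives $(\Delta+\nabla F(x)-b\theta d)^T(\hat x-w)\le0$. Also, $\nabla F(x)-\nabla F(w)=Be$ for an averaged Hessian $0\preceq B\preceq I$. Subtracting (5) with $w'=\hat x$ and writing $\phi=b(\theta d-2s)$, we find

$$(\Delta-\phi)^T(e+\Delta)\le-e^TB(e+\Delta)\le\tfrac14\|\Delta\|^2 .$$

It follows that $2e^T\Delta+\|\Delta\|^2\le2\phi^Te+2\|\phi\|^2$. Since $\theta\hat y=\theta y+bd$,

$$\frac{Q(\hat x,\hat y,w)-V}{b^2}\le\big[2(\theta d-2s)^Te-2r^Td\big]+2b\|\theta d-2s\|^2+b\|d\|^2. \tag{6}$$

By (4), the bracket equals

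$$-\frac2{1+\theta}\big(\omega\theta\|d\|^2+2\|s\|^2+\omega^2d^Tw+2\omega s^Tw\big).$$

Taking $w'=0$ in (5) and using strong convexity gives $2\omega s^Tw\ge16F(w)+4\omega^3\|w\|^2$. We also have $\omega^2|d^Tw|\le\frac\omega8\|d\|^2+2\omega^3\|w\|^2$ and $\frac12\le\theta\le1$. The bracket is therefore at most

$$-6b\|d\|^2-2\|s\|^2-16F(w)-2\omega^3\|w\|^2 .$$

The other terms in (6) total at most $5b\|d\|^2+\|s\|^2$. Thus $Q(\hat x,\hat y,w)\le V-b^2D$, where

$$D=b\|d\|^2+\|s\|^2+16F(w)+2\omega^3\|w\|^2 .$$

By (4), $V\le F(w)+3b(\|d\|^2+\|s\|^2+\omega^2\|w\|^2)\le3D$. Then (3) gives $\mathbb EV^+\le(1-pb^2/3)V$, and $b^2/3=\kappa^{-2/3}/768$.

Finally, the choice $w=0$ shows that the initial value of $V$ is at most $2b\|x(0)\|^2$. From $F(w)\ge\|w\|^2/(4\kappa)$ we get $V\ge\|x\|^2/(4\kappa+1/b)\ge\|x\|^2/(8\kappa)$. The claim follows because $16b\kappa=\kappa^{2/3}$. □

**Remark 3.** *The proof only needs each agent to be active with probability $p$ given the past. Theorem 3 therefore also covers correlated outages, and the serial schedule in which one uniformly chosen agent computes at each step.*

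## V. OPERATION COMPLEXITY

This section solves Problem 3. In $k$ steps, agent $i$ performs $pk$ computations and sends $pk|\mathcal V^i|$ messages on average. By Theorem 3, $O(\kappa^{2/3}\log(\kappa/\epsilon))$ computations per agent reduce the error by a factor $\epsilon$.

To show that the exponent is optimal, let each agent hold a state $z_i$ of any finite dimension and, when active, apply

$$z_i\leftarrow z_i+Az_i+B\,\nabla_if(x),\qquad x_j=Cz_j . \tag{7}$$

The matrix $A$, column $B$, and row $C$ may depend on $\mu$, $L$, and $p$. This class contains NAG, HB, generalized momentum, and unconstrained Algorithm 1, with $x$ denoting the point at which the gradient is evaluated.

**Theorem 4.** *Let Assumption 3 hold and let $\kappa>1$. Apply (7) to (2) from $z(0)=0$, and suppose that $\sup_k\mathbb E\|x(k)\|^2<\infty$. Then*

$$|\mathbb E\,x_i(k)|\le\frac{11\max\{1,pk\}^{3/2}}{q(\kappa-1)} .$$

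*In particular, if $q(\kappa-1)>22$, then halving the root-mean-square error requires $pk\ge\big(q(\kappa-1)/22\big)^{2/3}$.*

*Proof.* Let $d_i(k)=Az_i(k)+B\nabla_if(x(k))$ be the increment that agent $i$ would apply at time $k$. Put $S(k)=\mathbb E\,d(k)d(k)^T$ and $\Gamma(k)=\sum_i\mathbb E(Cd_i(k))^2$, with $\Gamma(k)=0$ for $k<0$. The sequence $\Gamma$ is bounded, because $p\Gamma(k)=\mathbb E\|x(k+1)-x(k)\|^2$. We may assume that it is not identically zero, since otherwise $x\equiv0$.

*Step 1: a neighbor's motion creates gradient noise.* Let $\chi=q(L-\mu)^2/20$. We claim that for some $l\ge1$, all $k\ge l$, and $j\ne i$,

$$S_{ii}(k)\succeq\chi\,\mathbb E(Cd_j(k-l))^2\,BB^T. \tag{8}$$

If $p>1/2$, take $l=1$. The activation of agent $j$ at time $k-1$ adds $H_{ij}BCd_j(k-1)$ to $d_i(k)$, and its indicator has variance $pq\ge q/2$. This gives (8).

If $p\le1/2$, take $l=\lfloor1/(2p)\rfloor$ and condition on the state at time $k-l$. With probability $\pi_0=q^{2l}\ge1/4$, nobody is active in the next $l$ steps. With probability $\pi_1=lpq^{2l-1}\ge\pi_0/4$, agent $j$ is active once and agent $i$ never. The values of $d_i(k)$ on these events differ by $H_{ij}BCd_j(k-l)$. Now (8) follows from the scalar inequality

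$$\pi_0\alpha^2+\pi_1(\alpha+\beta)^2\ge\frac{\pi_0\pi_1}{\pi_0+\pi_1}\beta^2\ge\frac{\beta^2}{20}.$$

*Step 2: gradient noise creates motion.* Let $\mathbf A=I\otimes A+H\otimes BC$ and $M=I+p\mathbf A$. With $\operatorname{Diag}$ retaining each agent's diagonal block,

$$S(k+1)=MS(k)M^T+pq\,\mathbf A\operatorname{Diag}(S(k))\mathbf A^T .$$

Put $A_\mu=A+\mu BC$, and define

$$\psi(t)=C(I+pA_\mu)^tB,\qquad\varphi(t)=\frac{\psi(t+1)-\psi(t)}p=C(I+pA_\mu)^tA_\mu B .$$

Unroll the recursion for $S$ and use $\Gamma(k)\ge\frac12[C\ \ C]S(k)[C\ \ C]^T$. Since $(1,1)$ is an eigenvector of $H$ with eigenvalue $\mu$, (8) yields

$$\Gamma(k)\ge\frac{pq\chi}2\sum_{t\ge0}\varphi(t)^2\,\Gamma(k-1-t-l).$$

Directly from (8), we also have $\Gamma(k)\ge\chi\psi(0)^2\Gamma(k-l)$. Multiply both inequalities by $\zeta^k$ with $0<\zeta<1$ and sum over $k$. The series $\sum_k\Gamma(k)\zeta^k$ is finite and positive, so it cancels. Letting $\zeta\uparrow1$ gives

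$$\frac{pq\chi}2\sum_{t\ge0}\varphi(t)^2\le1,\qquad\chi\psi(0)^2\le1 .$$

*Step 3: the mean moves slowly.* By the Cauchy–Schwarz inequality,

$$|\psi(t)|\le\frac{\sqrt{20}+\sqrt{40pt}}{q(L-\mu)} .$$

Since $d_i(0)=-\mu B$, we have $\mathbb E\,x_i(k)=-p\mu\sum_{t<k}\psi(t)$, which proves the bound. Halving the root-mean-square error requires $\mathbb E\,x_i(k)\ge1/2$ for some $i$, which proves the last statement. □

For $p$ bounded away from $1$, Theorems 3 and 4 match in both $\kappa$ and $p$, up to a logarithmic factor.

## VI. EXAMPLES

We now show that the threshold of Theorem 1 is exact on lattices. Fix a symmetric random walk on $\mathbb Z^d$ with finitely many possible steps, none of them zero. Let $G\in[1,\infty]$ be its expected number of visits to its starting point. Let $P_\ell$ be its transition matrix on the torus $(\mathbb Z/\ell\mathbb Z)^d$, and take

$$H=LI-(L-\mu)P_\ell,\qquad\ell\ge\kappa^2 .$$

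For large $\kappa$, this matrix is homogeneous and satisfies Assumption 2.

**Corollary 1.** *Fix $p\in(0,1)$ and let $\kappa\to\infty$. The infimum of the decay time over $\gamma>0$ and $\lambda\in[0,1]$ is*

1) *$\Theta(\sqrt\kappa)$ for NAG if $G<\big(\frac{3-p}{1-p}\big)^2$;*
2) *$\Theta(\kappa)$ for NAG if $G>\big(\frac{3-p}{1-p}\big)^2$;*
3) *$\Theta(\kappa)$ for HB, for every $G$.*

*Proof.* For some $c>0$, the return probabilities on the torus and on $\mathbb Z^d$ agree for the first $c\ell$ steps. Hence $g\le G+\kappa(1-1/\kappa)^{c\ell}=G+o(1)$. Item 1 follows from Theorem 1 and item 1 of Theorem 2.

The eigenvalue distribution of $H/L$ converges weakly to the law of $h=1-\Psi(\vartheta)$, where $\Psi$ is the characteristic function of a step and $\vartheta$ is uniform on $[-\pi,\pi]^d$. Under this law, $h>0$ almost surely, $\langle h\rangle=1$, and $\langle1/h\rangle=G$ [20]. By monotone convergence, the limiting $\Lambda(\delta)$ tends to $1+\sqrt G$ as $\delta\downarrow0$. In item 2, one fixed $\delta>0$ therefore meets the hypothesis of Theorem 2 for all large $\kappa$.

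For item 3, $\sigma^2$ stays bounded away from zero. Gradient descent supplies both $O(\kappa)$ bounds. □

The nearest-neighbor walk has $G=\infty$ for $d\le2$ [20] and $G=1.516\ldots$ for $d=3$ [21]. Sufficiently weak coupling between planar layers gives $9<G<\infty$, and hence a critical probability $p_c=(\sqrt G-3)/(\sqrt G-1)$. Table I collects these cases.

TABLE I. ORDER OF THE BEST DECAY TIME FOR FIXED $p<1$.

| Network | HB | NAG |
|---|---|---|
| Ring or planar grid | $\kappa$ | $\kappa$ |
| Cubic grid | $\kappa$ | $\sqrt\kappa$ |
| Weakly coupled layers, $p<p_c$ | $\kappa$ | $\kappa$ |
| Weakly coupled layers, $p>p_c$ | $\kappa$ | $\sqrt\kappa$ |

On the planar grid, $g$ grows only logarithmically in $\kappa$, so NAG loses acceleration there only at very large condition numbers.

## VII. CONCLUSION

On a random schedule with no shared clock, NAG remains accelerated on quadratic programs when $g<\big(\frac{3-p}{1-p}\big)^2$, and this constant cannot be increased. HB is accelerated on no lattice. Over all networks, the best exponent of $\kappa$ for linear laws with one partial derivative per computation is $2/3$, and it is attained for constrained, non-quadratic problems. Apart from the threshold, the constants above have not been optimized. The critical case, unequal activation probabilities, and independently lost messages remain open.

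## APPENDIX

In both proofs, we rescale and translate so that $L=1$ and $x^\star=0$. Put $v=x-y$, $\varepsilon=1-\lambda$, $K=\gamma H$, and $C=\varepsilon I+mK$, where $m=1+\lambda$ for NAG and $m=1$ for HB. By (1), an active agent performs

$$(y_i,v_i)\leftarrow(y_i,v_i)+(v_i,a_i),\qquad a=-Ky-Cv. \tag{9}$$

We write $t\in[\gamma/\kappa,2\gamma]$ for an eigenvalue of $K$, and $c=\varepsilon+mt$.

### A. Proof of Theorem 1

Let $r=\sqrt g\ge1$. The hypotheses give $\nu\le2$, $\gamma\le1/100$, $q(1+r)\le4$, $m=2-\varepsilon$, $\varepsilon\le\gamma$, and

$$\sqrt t\le\sqrt2/10,\qquad\varepsilon/\sqrt t\le1/10. \tag{10}$$

Define the commuting positive definite matrices

$$\Phi=H^{-1}+rI,\qquad R_0=pK\Phi+2(m-p)rK,\qquad R=R_0+\varepsilon\Phi .$$

Since $K\Phi=\gamma I+rK$, we have

$$(K\Phi)_{ii}\le\gamma(1+r),\qquad\Phi_{ii}\le r(1+r),\qquad R_0\preceq4K\Phi\preceq12\gamma rI. \tag{11}$$

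Set

$$V_0=y^TK\Phi y+v^T\Phi v,\qquad V=V_0+y^TRv,$$

$$N=\gamma\|v\|^2+r\|a\|^2,\qquad D=v^T\Phi v+a^TK^{-1}\Phi a .$$

In an eigenbasis of $H$, (10) and (11) give

$$|y^TRv|\le\tfrac12\max_t\big(4\sqrt t+\varepsilon/\sqrt t\big)V_0\le V_0/3 .$$

Also, $Ky=-a-Cv$ and $c^2/t\le1/2$ give $V_0\le2D$. Hence $\frac23V_0\le V\le\frac83D$.

By (9) and the independence of the activations,

$$\begin{aligned}\frac{\mathbb EV^+-V}p={}&2y^TK\Phi v+2v^T\Phi a+v^TRv+y^TRa\\&+p\big(v^TK\Phi v+a^T\Phi a+v^TRa\big)\\&+q\sum_i\big((K\Phi)_{ii}v_i^2+\Phi_{ii}a_i^2+R_{ii}v_ia_i\big).\end{aligned}$$

Substitute $y=-K^{-1}(a+Cv)$. In the first two lines, the forms in $v$ and in $a$ have the matrices

$$-2C\Phi+R+pK\Phi=-2(m-p)\gamma I-\varepsilon\Phi,$$

$$-K^{-1}R+p\Phi=-2(m-p)rI-\varepsilon K^{-1}\Phi .$$

Since $2(m-p)-q(1+r)=\nu-2\varepsilon$, (11) yields

$$\frac{\mathbb EV^+-V}p\le-(\nu-2\varepsilon)N-\varepsilon D-(m-p)v^TR_0a+q\sum_iR_{ii}v_ia_i-\varepsilon v^TR_1a,$$

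where $R_1=K^{-1}R_0+(m-p)\Phi+\varepsilon K^{-1}\Phi\preceq\Phi(6I+\varepsilon K^{-1})$.

We have $\|(m-p)R_0\|\le24\gamma r$ and $qR_{ii}\le4\gamma(1+r)+4\varepsilon r\le12\gamma r$. The first two cross terms therefore total at most

$$36\gamma r\|v\|\|a\|\le18\sqrt{\gamma r}\,N\le0.9\,\nu N .$$

By (10), the last cross term is at most $\frac\varepsilon2\max_t(6\sqrt t+\varepsilon/\sqrt t)D\le\varepsilon D/2$. Since $2\varepsilon\le\nu^2/200\le0.1\nu$, we conclude that

$$\mathbb EV^+\le V-p\varepsilon D/2\le(1-p\varepsilon/6)V .$$

This proves the bound on $T$. If $v(0)=0$, then initially $V\le3\gamma r\|x(0)\|^2$. At all times $\|x\|^2\le2V_0/\gamma\le3V/\gamma$, which gives the remaining claim. □

### B. Proof of Theorem 2

We may assume $T<\infty$. Note that $\langle t\rangle=\gamma$, that $t$ has variance $\gamma^2\sigma^2$, and that $\sigma^2\le1$.

*Step 1: first moments.* On the eigenspace of $t$, the mean of $(y,v)$ evolves by $I+pA_t$, where

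$$A_t=\begin{bmatrix}0&1\\-t&-c\end{bmatrix}.$$

By Jensen's inequality, its squared spectral radius is at most $\varrho<1$. Thus $\det(2I+pA_t)=4-2pc+p^2t>0$. Since $c\ge t$ and some $t$ is at least $\gamma$, we get $\gamma<4/p$.

The eigenvalues of $A_t$ have sum $-c$ and product $t$, so one has modulus at most $\min\{\sqrt t,2t/c\}$. Taking $t=\gamma/\kappa$ gives

$$T\ge\max\Big\{\frac14\sqrt{\frac\kappa p},\ \frac{\varepsilon\kappa}{4p\gamma}\Big\}. \tag{12}$$

This proves item 1. It remains to bound $\varepsilon/\gamma$ from below.

*Step 2: second moments.* Let $A$ be the matrix of the map $(y,v)\mapsto(v,a)$. Second moments evolve by

$$\mathcal L(\Sigma)=(I+pA)\Sigma(I+pA)^T+pq\operatorname{Diag}(A\Sigma A^T),$$

where $\operatorname{Diag}$ retains each agent's $2\times2$ block. Since $\varrho<1$, the series $\Sigma=\sum_{k\ge0}\mathcal L^k(p\operatorname{diag}(I,0))$ converges to a positive semidefinite matrix.

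By homogeneity, $\mathcal L$ preserves the matrices whose four $n\times n$ blocks are polynomials in $H$. On these, $\operatorname{Diag}$ acts as the average $\langle\cdot\rangle$. On the eigenspace of $t$, write

$$A\Sigma A^T=S_t=\begin{bmatrix}Y&-U/2\\-U/2&X\end{bmatrix}\succeq0 .$$

The identity $\mathcal L(\Sigma)-\Sigma=-p\operatorname{diag}(I,0)$ becomes

$$A_t^{-1}S_t+S_tA_t^{-T}+pS_t=-q\langle S\rangle-\operatorname{diag}(1,0). \tag{13}$$

Let $\bar X=\langle X\rangle$, $\bar Y=\langle Y\rangle$, $P=q\bar Y+1$, $Q=q\bar X$, and $e=\varepsilon+(m-p)t$. The lower right entry of (13) gives $U=pX+Q$, and so $\langle U\rangle=\bar X$. The other entries give

$$(2e+pt)Y=tP+U, \tag{14}$$

$$X=tY+(eU-tQ)/2. \tag{15}$$

*Step 3: NAG.* If $\lambda<p$, then $\varepsilon>q>pq\gamma/4$, and (12) gives $T\ge q\kappa/16$.

Suppose $\lambda\ge p$. Then $e\ge t$ and $U\ge Q$, so (15) gives $X\ge tY$. Now (14) gives $Y\ge(tP+Q)/(2e)$. After averaging, the positive vector $(P,Q)$ satisfies, entrywise,

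$$\begin{bmatrix}P\\Q\end{bmatrix}\ge\frac q2\begin{bmatrix}\langle t/e\rangle&\langle1/e\rangle\\\langle t^2/e\rangle&\langle t/e\rangle\end{bmatrix}\begin{bmatrix}P\\Q\end{bmatrix}.$$

The Perron root of this matrix, including the factor $q/2$, is therefore at most $1$. It equals $q\Lambda(\delta')/(2(m-p))$, where $\delta'=\varepsilon/((m-p)\gamma)$. Hence

$$\Lambda(\delta')\le\frac{2(2-p)}q=1+\frac{3-p}{1-p}<\Lambda(\delta).$$

Thus $\delta'>\delta$ and $\varepsilon>\delta\gamma$. Together with (12), this proves item 2.

*Step 4: HB.* By (12), it suffices to prove $\varepsilon\ge pq^3\sigma^2\gamma/576$. We may therefore assume $\varepsilon\le pq^3\gamma/96$. Averaging (14) and (15) with $m=1$ gives

$$2\varepsilon\bar Y+(2-p)\langle tY\rangle=\gamma P+\bar X, \tag{16}$$

$$\bar X=\langle tY\rangle+\tfrac\varepsilon2\bar X+\tfrac{pq}2\operatorname{Cov}(t,X). \tag{17}$$

From (16), we get $1\le P\le6\bar Y$ and $\langle tY\rangle\ge q\gamma\bar Y/4$. From (15), we get $(1+q\gamma/2)\bar X\ge\langle tY\rangle$. Since $\gamma<4/p$,

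$$\bar X\ge pq\gamma\bar Y/8. \tag{18}$$

Substituting (17) into (16) gives

$$2\varepsilon\bar Y\ge-q\operatorname{Cov}(t,Y-pX/2). \tag{19}$$

Put $Z=Y-pU/4$ and $\eta=\varepsilon/q\le\gamma$. Equations (14) and (15) imply $2eZ=t(P-pQ/2)+Q$, with $e=q(t+\eta)$. Therefore

$$Z=\text{const}+\frac{\alpha}{t+\eta},\qquad\alpha=\frac{Q-\eta(P-pQ/2)}{2q}\ge\frac{\bar X}4,$$

where the last inequality uses $\eta P\le6\eta\bar Y\le Q/2$, by (18).

We next show that $X$ is nondecreasing in $t$. Equation (15) can be written as

$$J(t)X=tZ+\frac{(2\varepsilon-pt)Q}4,\qquad J(t)=1-\frac{p(2\varepsilon+(2-p)t)}4 .$$

Let $t_*>0$ be the zero of $J$. The characteristic polynomial of $I+pA_t$ equals $p^2t$ at $1$ and $4J(t)$ at $-1$, and its constant term is $1-pe$. Hence $I+pA_t$ is Schur stable exactly for $t\in(0,t_*)$, and this interval contains the spectrum of $K$.

Hold the right side of (13) fixed and let $t$ range over $(0,t_*)$. Then (13) is a stable discrete Lyapunov equation for $A_t^{-1}S_tA_t^{-T}$, so $X(t)\ge0$ throughout. Partial fractions give

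$$X(t)=\text{const}+\frac{\beta}{t_*-t}-\frac{\eta\alpha}{J(-\eta)(t+\eta)} .$$

Nonnegativity near $t_*$ forces $\beta\ge0$, and $J(-\eta)>0$. Thus $X$ is nondecreasing, and $\operatorname{Cov}(t,X)\ge0$.

Finally, $Y-pX/2=Z-\frac p4(2-p)X+\text{const}$. With $t'$ an independent copy of $t$,

$$-\operatorname{Cov}(t,Y-pX/2)\ge-\operatorname{Cov}(t,Z)=\frac\alpha2\Big\langle\frac{(t-t')^2}{(t+\eta)(t'+\eta)}\Big\rangle\ge\frac{\bar X\sigma^2}{36}.$$

Combining this with (18) and (19) gives $\varepsilon\ge pq^2\sigma^2\gamma/576$, which proves item 3. □
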